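\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\NC}{\mathcal{N}_{\mathcal{X}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\qedsymbol}{$\blacksquare$}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Distributed Optimization with Negative Gradient Weights:\\ Exact Convergence Conditions without Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

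\begin{document}
\maketitle

\begin{abstract}
In the multi-server learning algorithm of Gade and Vaidya, clients mask their gradients with weights of both signs. The algorithm is known to converge for convex functions with Lipschitz gradients and square-summable step sizes. We replace these hypotheses by necessary and sufficient conditions. For arbitrary convex functions, we characterize the problems that are solved in every execution. They include all differentiable problems, whatever the amount of negative weight, and all semialgebraic problems, such as the lasso and support vector machines, when that amount is below a positive threshold. If the gradients have modulus of continuity $\omega$, then non-increasing, vanishing, non-summable step sizes $\alpha_k$ guarantee convergence to a single optimum if and only if $\sum_k\alpha_k\omega(\alpha_k)<\infty$. For $\nu$-H\"older gradients, the best worst-case error of the last iterate after $T$ cycles, over all non-increasing schedules, has order $T^{-\nu/(1+\nu)}$. The counterexamples use two servers, the same weights in every cycle, and an arbitrarily small negative weight.
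\end{abstract}

\section{Introduction}
Suppose that $C$ clients hold private convex functions $f_1,\dots,f_C:\R^D\to\R$ and wish to solve
\begin{equation}
\min_{x\in\X}\ f(x):=\sum_{h=1}^C f_h(x)
\end{equation}
over a compact convex set $\X$, with the help of $S$ parameter servers. In the algorithm of Gade and Vaidya \cite{GV}, a client multiplies each uploaded gradient by a secret weight, which may be negative. The servers take projected descent steps and periodically average with their neighbors. Between two averaging steps, the weights of each client add up to $M$, and their absolute values add up to at most $\bar M$. We measure the amount of negative weight by
\[
\rho=\frac{\bar M-M}{2M}.
\]
Theorem~5 of \cite{GV} shows convergence to an optimum when the gradients are Lipschitz and the step sizes are non-increasing, non-summable and square-summable. In this report we keep the algorithm and determine how far these hypotheses can be weakened.

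Gade and Vaidya extended their analysis to convex sums of non-convex functions \cite{GVsum}. They also proved an $O(\log T/\sqrt T)$ rate for time averages of related obfuscated methods \cite{GVII}. Both results assume Lipschitz gradients. A stochastic version of the architecture appears in \cite{GVcdc}. Without negative weights no smoothness is needed \cite{NO,RNV}, because the subgradient inequality can be applied to every upload. A negative weight reverses this inequality. One may instead treat the negative weights as a bounded subgradient error. The results on such errors, by Nedi\'c and Bertsekas \cite{NB} and by Bolte \textit{et al.} \cite{BLMP}, give exact convergence for sharp minima and otherwise only a neighborhood of the optimum. We show that the algorithm is governed by the set
\begin{equation}\label{Eq:Xrho}
\X_\rho=\{x\in\X:\ 0\in(1+\rho)\partial f(x)-\rho\,\partial f(x)+\NC(x)\},
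\end{equation}
where $\NC(x)$ is the normal cone and the sums are Minkowski sums. The servers are guaranteed to approach the optimal set if and only if every point of $\X_\rho$ is optimal (Theorem~\ref{Th:Main}). This holds for all $\rho$ if $f$ is differentiable, and for all small $\rho$ if $f$ and $\X$ are semialgebraic (Corollary~\ref{Cor:Classes}).

The proof uses the differential inclusion method of Bena\"im \textit{et al.} \cite{BHS} and Davis \textit{et al.} \cite{DDKL}, and the idea of a conservative field due to Bolte and Pauwels \cite{BP}. The closest distributed result is by Zhang \textit{et al.} \cite{ZXL}, who apply these tools to unconstrained decentralized methods and obtain convergence to critical points. What we add is that signed weights and projections generate the field in Eq.~\ref{Eq:Xrho}, that $f$ still decreases along its trajectories, and that the resulting criterion is exact.

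Approaching the optimal set does not imply having a limit. For gradients with modulus of continuity $\omega$, we prove that $\sum_k\alpha_k\omega(\alpha_k)<\infty$ gives a limit, and that every non-increasing schedule violating this condition fails on some convex problem in the plane (Theorem~\ref{Th:Point}). The case $\omega(t)=t$ contains the theorem of \cite{GV} and shows that square-summability is necessary for a limit. Sufficient conditions of this form are familiar from stochastic gradient methods with H\"older gradients \cite{LSG}. Most of the work here lies in the converse.

For non-negative weights, Wu \textit{et al.} \cite{WYDW} recently obtained the optimal last-iterate rate $T^{-1/2}$ for all Lipschitz convex functions. We show that any $\rho>0$ changes the exponent to $\nu/(1+\nu)$ for $\nu$-H\"older gradients. For $\nu<1$ we determine the worst-case error of every non-increasing schedule up to constants (Theorem~\ref{Th:Rate}). For $\nu=1$ we obtain $T^{-1/2}$ for the last iterate of each server, without a logarithm. The upper bounds combine the Moreau envelope potential of Davis and Drusvyatskiy \cite{DD} with a weighting by remaining step length in the spirit of Zamani and Glineur \cite{ZG}, from whom we also take the linearly decaying schedule.

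\subsection{Organization}
Sections~\ref{Sec:Problem} and~\ref{Sec:Algorithm} describe the problem and the algorithm. Section~\ref{Sec:Results} contains the convergence results. Section~\ref{Sec:Privacy} explains their consequences for masking, and Section~\ref{Sec:Examples} works through three examples. The proofs for the two smooth cases are in the appendices.

\section{Problem Formulation and Assumptions}\label{Sec:Problem}
Each server stores a state in $\X$. Time is divided into cycles $k=0,1,\dots$, and cycle $k$ consists of $\Delta_k\ge1$ descent steps followed by one consensus step with matrix $B_k$. The lengths $\Delta_k$ are arbitrary finite numbers. Communication is synchronous and reliable.

\begin{assumption}[Objective Functions]\label{As:F}
Every $f_h:\R^D\to\R$ is convex. It need not be differentiable.
\end{assumption}

\begin{assumption}[Decision Set]\label{As:X}
The set $\X\subset\R^D$ is nonempty, convex and compact. Its diameter is $R$.
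\end{assumption}

\begin{assumption}[Server Mixing]\label{As:B}
The matrices $B_k$ are doubly stochastic, and there are $\Gamma\ge2$ and $\beta\in(0,1)$ such that
\[
\sum_{J=1}^S\Big|(B_{k-1}\cdots B_j)[I,J]-\frac1S\Big|\le\Gamma\beta^{k-j}\qquad\text{for all $I$ and all $k\ge j\ge0$.}
\]
\end{assumption}

Suppose the nonzero entries of the doubly stochastic matrices $B_k$ are bounded away from zero. Then Assumption~\ref{As:B} holds if they are scrambling, as in \cite{GV}, because the coefficient of ergodicity is submultiplicative \cite{Seneta}. It also holds if their diagonals are positive and the union of the server graphs over every window of some fixed length is strongly connected \cite[Lemma~3.2]{RNV}.

\begin{problem}[Distributed Learning]\label{Prob}
Drive the distance from every server state to $\X^*=\operatorname{argmin}_{\X}f$ to zero.
\end{problem}

\subsection{Notation}
We follow the notation of \cite{GV}. The state of server $J$ after $i$ steps of cycle $k$ is $x^J_{i,k}$. The average and the largest disagreement in cycle $k$ are
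\[
\bar x_k=\frac1S\sum_{J=1}^Sx^J_{0,k},\qquad \delta_k=\max_J\max_{0\le i\le\Delta_k}\|x^J_{i,k}-\bar x_k\|.
\]
Norms are Euclidean, $\Ball$ is the closed unit ball, $t_+=\max\{t,0\}$ and $f^*=\min_\X f$. The subgradients of $f_h$ on $\X$ are bounded by some $L_h$, and $L^+=\sum_hL_h$. Finally,
\[
\partial_\rho f(x)=\{(1+\rho)a-\rho b:\ a,b\in\partial f(x)\}.
\]
Since $\partial f(x)$ is convex, the sets $\partial_\rho f(x)$ and $\X_\rho$ increase with $\rho$. The usual optimality condition says that $\X_0=\X^*$.

\section{Interleaved Consensus and Descent Algorithm}\label{Sec:Algorithm}
We recall the algorithm of \cite{GV}, with subgradients in place of gradients.

\subsubsection*{Projected Gradient Descent}
For $0\le i<\Delta_k$, client $h$ picks $g^{J,h}_{i,k}\in\partial f_h(x^J_{i,k})$ and a real weight $W_{i,k}[J,h]$, and sends their product to server $J$. A missing link corresponds to a zero weight. With $\mathcal P_\X$ the projection onto $\X$ and $\alpha_k>0$, the server computes
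\begin{equation}\label{Eq:Descent}
x^J_{i+1,k}=\mathcal P_\X\big[x^J_{i,k}-\alpha_ku^J_{i,k}\big],\qquad u^J_{i,k}=\sum_{h=1}^CW_{i,k}[J,h]\,g^{J,h}_{i,k}.
\end{equation}

\begin{assumption}[Symmetric Learning and Bounded Update Conditions]\label{As:W}
There are $\bar M\ge M>0$ such that, for every cycle $k$ and client $h$,
\[
\sum_{i,J}W_{i,k}[J,h]=M,\qquad\sum_{i,J}|W_{i,k}[J,h]|\le\bar M=(1+2\rho)M.
\]
\end{assumption}

Thus the negative weights of a client have total magnitude at most $\rho M$ in each cycle. The asymptotic results use the step-size rule
\begin{equation}\label{Eq:Step}
\alpha_k\to0,\qquad\sum_k\alpha_k=\infty.
\end{equation}
We write $s_k=M\alpha_k/S$ and $V=(1+2\rho)L^+$.

\subsubsection*{Consensus}
The cycle ends with
\begin{equation}\label{Eq:Consensus}
x^I_{0,k+1}=\sum_{J=1}^SB_k[I,J]\,x^J_{\Delta_k,k}.
\end{equation}
An \emph{execution} is any sequence generated by Eqs.~\ref{Eq:Descent} and~\ref{Eq:Consensus} from initial states in $\X$, under Assumptions~\ref{As:F}--\ref{As:W}. Our guarantees hold for each execution, so the weights may be random or depend on the past.

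\subsection{A Two-Server System with Fixed Weights}\label{Sec:Two}
The following system is used in the lower bounds. Let $q$ be the last coordinate of $x$ and $\mathbf e$ the corresponding unit vector. Given convex functions $H(q)$ and $G(x)$, take three clients
\[
f_1=H(q),\qquad f_2=2q,\qquad f_3=G(x)-2q,
\]
so that $f=H+G$. Take $S=2$, $\Delta_k=2$, all entries of $B_k$ equal to $1/2$, and
\[
W_{0,k}=\begin{bmatrix}0&1&0\\-\rho&0&1\end{bmatrix},\qquad
W_{1,k}=\begin{bmatrix}1+\rho&0&0\\0&0&0\end{bmatrix}.
\]
Here $M=1$ and $\bar M=1+2\rho$. Both servers begin cycle $k$ at a common point $x_k$. Server~1 steps by $-2\alpha_k\mathbf e$, and then by $-\alpha_k(1+\rho)H'\mathbf e$ with $H'$ evaluated at its new position. Server~2 takes the single step $\alpha_k[(2+\rho H'(q_k))\mathbf e-\nabla G(x_k)]$. If no projection is active, then
\begin{equation}\label{Eq:Two}
x_{k+1}=x_k-\frac{\alpha_k}2\Big[\big((1+\rho)H'(q_k-2\alpha_k)-\rho H'(q_k)\big)\mathbf e+\nabla G(x_k)\Big].
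\end{equation}

\section{Convergence Results}\label{Sec:Results}
We begin with arbitrary convex functions. Sections~\ref{Sec:Modulus} and~\ref{Sec:Holder} add regularity and draw stronger conclusions.

We use three standard facts \cite{Rock}. First, $\partial f=\sum_h\partial f_h$. Second, the maps $\partial f_h$ and $\NC\cap\Ball$ are bounded on $\X$ and have closed graphs, so they are upper semicontinuous. Third, $\mathcal P_\X$ is non-expansive, and a point $z\in\X$ equals $\mathcal P_\X[y]$ exactly when $y-z\in\NC(z)$. We also need the classical chain rule for convex functions (see \cite{DDKL,BP}), in a form that allows signed combinations.

\begin{lemma}\label{Lem:Chain}
Let $z$ be a Lipschitz curve in $\X$ and let $\rho\ge0$. For almost every $t$,
\[
(f\circ z)'(t)=\ip{v}{\dot z(t)}\qquad\text{for all }v\in\partial_\rho f(z(t))+\NC(z(t)).
\]
\end{lemma}
\begin{proof}
Both $z$ and $f\circ z$ are differentiable at almost every interior time $t$. If $a\in\partial f(z(t))$, then $s\mapsto f(z(s))-\ip a{z(s)}$ is minimal at $t$, so $\ip a{\dot z(t)}=(f\circ z)'(t)$. If $n\in\NC(z(t))$, then $s\mapsto\ip n{z(s)}$ is maximal at $t$, so $\ip n{\dot z(t)}=0$. The claim follows because $(1+\rho)-\rho=1$.
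\end{proof}

The next lemma describes how the average moves during one cycle. It involves the compact convex set
\[
\mathcal K(x)=\partial_\rho f(x)+\big(\NC(x)\cap V\Ball\big).
\]

\begin{lemma}\label{Lem:Average}
Every execution satisfies $\bar x_{k+1}=\bar x_k-s_k(v_k+n_k)$, where $v_k=\frac1M\sum_{i,J}u^J_{i,k}$ and $\|v_k\|,\|n_k\|\le V$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\ip{n_k}{\bar x_k-y}\ge-V\delta_k$ for all $y\in\X$.
\item If $\bar x_k\to x$ and $\delta_k\to0$ along a sequence of indices, then $\dist(v_k+n_k,\mathcal K(x))\to0$ along that sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
Write Eq.~\ref{Eq:Descent} as $x^J_{i+1,k}=x^J_{i,k}-\alpha_k(u^J_{i,k}+n^J_{i,k})$ with $n^J_{i,k}\in\NC(x^J_{i+1,k})$. The number $\alpha_k\|n^J_{i,k}\|$ is the distance from $x^J_{i,k}-\alpha_ku^J_{i,k}$ to $\X$, and $x^J_{i,k}\in\X$. Hence
\begin{equation}\label{Eq:Mass}
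\sum_{i,J}\|n^J_{i,k}\|\le\sum_{i,J}\|u^J_{i,k}\|\le\bar ML^+=MV.
\end{equation}
Put $n_k=\frac1M\sum_{i,J}n^J_{i,k}$. The consensus step preserves the average, which gives the recursion. For (a), add the inequalities
\[
\ip{n^J_{i,k}}{\bar x_k-y}\ge\ip{n^J_{i,k}}{\bar x_k-x^J_{i+1,k}}\ge-\|n^J_{i,k}\|\delta_k.
\]

For (b), fix $\varepsilon>0$. By upper semicontinuity, for all late indices $k$ of the sequence, every subgradient used by client $h$ in cycle $k$ lies in the convex set $\partial f_h(x)+\varepsilon\Ball$. Suppose its negative weights add up to $-rM$, where $0\le r\le\rho$. Its positive weights then add up to $(1+r)M$. Its contribution to $v_k$ is therefore $(1+r)a-rb$, with $a$ and $b$ in that convex set. This equals $(1+\rho)a-\rho b'$ for some $b'$ on the segment from $a$ to $b$. Summing over $h$,
\[
v_k\in\partial_\rho f(x)+C(1+2\rho)\varepsilon\Ball.
\]
Likewise, every unit normal at a state of cycle $k$ lies in $(\NC(x)\cap\Ball)+\varepsilon\Ball$, which is convex and contains $0$. By Eq.~\ref{Eq:Mass}, $n_k$ is a non-negative combination of such normals with total coefficient at most $V$. Thus $n_k\in(\NC(x)\cap V\Ball)+V\varepsilon\Ball$.
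\end{proof}

The disagreement bound is a standard estimate (cf.\ \cite{GV,RNV}).

\begin{lemma}\label{Lem:Delta}
In every execution, for $k\ge j\ge0$,
\[
\delta_k\le\Gamma R\beta^{k-j}+\Gamma MV\sum_{l=j}^k\beta^{k-l}\alpha_l.
\]
The same bound without the term $l=k$ holds for $\max_I\|x^I_{0,k}-\bar x_k\|$.
\end{lemma}
\begin{proof}
By Eq.~\ref{Eq:Mass} and non-expansiveness, a server travels at most $MV\alpha_l$ during the descent steps of cycle $l$. Let $d^J_l=x^J_{\Delta_l,l}-x^J_{0,l}$ and $\Phi_l[I,J]=(B_{k-1}\cdots B_l)[I,J]-1/S$. The rows of $\Phi_l$ sum to zero, so iterating Eq.~\ref{Eq:Consensus} gives
\[
x^I_{0,k}-\bar x_k=\sum_J\Phi_j[I,J](x^J_{0,j}-\bar x_j)+\sum_{l=j}^{k-1}\sum_J\Phi_l[I,J]\,d^J_l.
\]
Assumption~\ref{As:B} yields the second statement. Adding $MV\alpha_k$ yields the first.
\end{proof}

\begin{claim}[Server Consensus]\label{Cl:Consensus}
If $\alpha_k\to0$, then $\delta_k\to0$.
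\end{claim}
\begin{proof}
By Lemma~\ref{Lem:Delta}, $\limsup_k\delta_k\le\Gamma MV(1-\beta)^{-1}\sup_{l\ge j}\alpha_l$ for every $j$.
\end{proof}

\begin{theorem}\label{Th:Main}
Fix a convex $f$, a set $\X$ as in Assumption~\ref{As:X}, numbers $M>0$ and $\rho\ge0$, and step sizes satisfying Eq.~\ref{Eq:Step}.
\begin{enumerate}[label=(\alph*)]
\item In every execution, $\limsup_kf(\bar x_k)=f(x)$ for some $x\in\X_\rho$.
\item For every $x\in\X_\rho$, there are a split $f=f_1+f_2$ into convex client functions and an execution in which all servers remain at $x$.
\end{enumerate}
Consequently, the algorithm solves Problem~\ref{Prob} for every split of $f$ and in every execution if and only if $\X_\rho=\X^*$.
\end{theorem}
\begin{proof}
(a) Let $t_k=\sum_{l<k}s_l$, so that $t_k\to\infty$. Let $x(t)$ be the piecewise linear curve with $x(t_k)=\bar x_k$. It lies in $\X$ and is $2V$-Lipschitz. Since $s_k\to0$,
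\[
\bar f:=\limsup_{k\to\infty}f(\bar x_k)=\limsup_{t\to\infty}f(x(t)).
\]
Choose $\tau_m\to\infty$ with $f(x(\tau_m))\to\bar f$, and set $z_m(t)=x(\tau_m+t)$ for $-1\le t\le0$. By the Arzel\`a--Ascoli theorem we may assume that $z_m$ converges uniformly to a Lipschitz curve $z$ in $\X$. Then $f(z(0))=\bar f$ and $f(z(-1))\le\bar f$.

We show that $-\dot z(t)\in\mathcal K(z(t))$ almost everywhere. Outside a countable set of times $t$, we have $-\dot z_m(t)=v_k+n_k$, where $k=k(m,t)\to\infty$ and $\bar x_k\to z(t)$ as $m\to\infty$. Fix $\xi\in\R^D$. By Claim~\ref{Cl:Consensus} and Lemma~\ref{Lem:Average}(b),
\[
\phi(t):=\limsup_m\ip\xi{-\dot z_m(t)}\le\max_{v\in\mathcal K(z(t))}\ip\xi v.
\]
The derivatives are uniformly bounded, so Fatou's lemma gives, on every subinterval $\mathcal I$,
\[
\int_{\mathcal I}\ip\xi{-\dot z}\,dt=\lim_m\int_{\mathcal I}\ip\xi{-\dot z_m}\,dt\le\int_{\mathcal I}\phi\,dt.
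\]
Hence $\ip\xi{-\dot z(t)}\le\phi(t)$ almost everywhere. Let $\xi$ range over a countable dense set. As $\mathcal K(z(t))$ is compact and convex, the inclusion follows.

Lemma~\ref{Lem:Chain} with $v=-\dot z(t)$ now gives
\[
\bar f\ge f(z(-1))=\bar f+\int_{-1}^0\|\dot z(t)\|^2dt.
\]
So $z$ is constant and $0\in\mathcal K(z(0))$. In particular, $z(0)\in\X_\rho$.

(b) Choose $a,b\in\partial f(x)$ with $(1+\rho)a-\rho b\in-\NC(x)$. Put $f_1=f-\ip b\cdot$ and $f_2=\ip b\cdot$. Start two servers at $x$, with exact averaging, $\Delta_k=1$ and
\[
W_{0,k}=M\begin{bmatrix}1+\rho&1\\-\rho&0\end{bmatrix}.
\]
Client~1 uses the subgradient $a-b$ for server~1 and the subgradient $0$ for server~2. The servers receive $M((1+\rho)a-\rho b)$ and $0$, respectively. After projection both are again at $x$.

Finally, if $\X_\rho=\X^*$, then (a) gives $f(\bar x_k)\to f^*$. Compactness and Claim~\ref{Cl:Consensus} show that all server states approach $\X^*$. Otherwise, (b) gives an execution that stays at a non-optimal point.
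\end{proof}

\begin{corollary}\label{Cor:Classes}
Under Eq.~\ref{Eq:Step}, every execution satisfies $\limsup_kf(\bar x_k)\le f^*+2\rho L^+R$. Every execution solves Problem~\ref{Prob} in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The function $f$ is differentiable at each point of $\X\setminus\X^*$, and $\rho$ is arbitrary.
\item The function $f$ and the set $\X$ are semialgebraic, and $\rho\le\rho_0$, where $\rho_0>0$ depends only on $f$ and $\X$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $x\in\X_\rho$, say $a+\rho(a-b)+n=0$ with $a,b\in\partial f(x)$ and $n\in\NC(x)$. For $x^*\in\X^*$,
\begin{equation}\label{Eq:Gap}
f(x)-f^*\le\ip a{x-x^*}\le\rho\ip{b-a}{x-x^*}\le\rho R\diam\partial f(x)\le2\rho L^+R.
\end{equation}
With Theorem~\ref{Th:Main}, this proves the first statement and (a).

For (b), consider $\X_1$, the set in Eq.~\ref{Eq:Xrho} with $\rho=1$. It is semialgebraic by the Tarski--Seidenberg theorem. It is therefore a finite union of connected $C^1$ submanifolds \cite{DM}. Two points of one such submanifold are joined by a piecewise $C^1$ curve inside it. Lemma~\ref{Lem:Chain} with $v=0$ shows that $f$ is constant along this curve. Thus $f(\X_1)$ is finite, as in the Sard theorem of \cite{BP}. Choose $\gamma>0$ such that $f(\X_1)$ does not meet $(f^*,f^*+\gamma)$. If $\rho\le1$ and $2\rho L^+R<\gamma$, then $\X_\rho\subseteq\X_1$ and Eq.~\ref{Eq:Gap} force $\X_\rho=\X^*$. Whether this equality holds depends only on $f$, $\X$ and $\rho$.
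\end{proof}

\begin{remark}
The decomposition in \cite{DM} holds in every o-minimal structure. Part (b) therefore also covers objectives definable with $\exp$ and $\log$, such as $\ell_1$-regularized logistic regression. In all these cases, if the minimizer is unique, every server converges to it.
\end{remark}

\subsection{Continuous Gradients}\label{Sec:Modulus}
We next ask when the states have a limit. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. It satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and $|\omega(s)-\omega(t)|\le\omega(|s-t|)$.

\begin{assumption}[Gradient Continuity]\label{As:Omega}
Every $f_h$ is differentiable, and $\|\nabla f_h(x)-\nabla f_h(y)\|\le N_h\,\omega(\|x-y\|)$ for $x,y\in\X$. We write $N^+=\sum_hN_h$.
\end{assumption}

\begin{lemma}\label{Lem:Iterate}
Under Assumption~\ref{As:Omega}, every execution satisfies, for all $y\in\X$,
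\[
\|\bar x_{k+1}-y\|^2\le\|\bar x_k-y\|^2-2s_k\big(f(\bar x_k)-f(y)\big)+2s_k\gamma_k\|\bar x_k-y\|+s_kw_k,
\]
where $\gamma_k=(1+2\rho)N^+\omega(\delta_k)$ and $w_k=2V\delta_k+4V^2s_k$.
\end{lemma}
\begin{proof}
Assumptions~\ref{As:W} and~\ref{As:Omega} give $\|v_k-\nabla f(\bar x_k)\|\le\gamma_k$. Expand $\|\bar x_k-y-s_k(v_k+n_k)\|^2$. Then use Lemma~\ref{Lem:Average}(a), the bound $\|v_k+n_k\|\le2V$ and the convexity of $f$.
\end{proof}

\begin{theorem}\label{Th:Point}
Let $\omega$ be a modulus and let the step sizes satisfy Eq.~\ref{Eq:Step}.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_k\alpha_k\omega(\alpha_k)<\infty$, then in every execution satisfying Assumption~\ref{As:Omega}, all server states converge to one point of $\X^*$.
\item Let $\rho>0$, let $\alpha_k$ be non-increasing, and let $\sum_k\alpha_k\omega(\alpha_k)=\infty$. Then the system of Section~\ref{Sec:Two} has an instance in $\R^2$ that satisfies Assumption~\ref{As:Omega} with $N_h=1$ and whose states have no limit.
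\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{Ap:Point}.
\end{proof}

\begin{remark}\label{Rem:NoSchedule}
For $\omega(t)=t^\nu$ the condition is $\sum_k\alpha_k^{1+\nu}<\infty$. No non-increasing schedule satisfying Eq.~\ref{Eq:Step} gives a limit for all continuously differentiable convex functions. Indeed, $b_k=1/\sum_{l\le k}\alpha_l$ decreases to zero, and $\sum_k\alpha_kb_k=\infty$ by the Abel--Dini theorem. The function $\omega(t)=\inf_m(b_m+b_0t/\alpha_m)$ is a modulus with $\omega(\alpha_k)\ge b_k$, so part (b) applies. Hence Corollary~\ref{Cor:Classes}(a) cannot be strengthened to convergence to a point.
\end{remark}

\subsection{H\"older Gradients}\label{Sec:Holder}
Now let $\omega(t)=t^\nu$ with $0<\nu\le1$. For a horizon $T\ge1$ and steps $\alpha_0\ge\dots\ge\alpha_{T-1}>0$, define
\[
A_j=\sum_{k=j}^{T-1}\alpha_k,\qquad E_T=\min\Big\{1,\ \min_{0\le j<T}\max\{\alpha_j^\nu,\,1/A_j\}\Big\}.
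\]
The symbol $\lesssim$ hides a factor depending only on $\nu,\rho,M,S,R,L^+,N^+,\Gamma$ and $\beta$. This factor does not depend on $T$, the steps, the cycle lengths or the dimension.

\begin{theorem}\label{Th:Rate}
Let Assumption~\ref{As:Omega} hold with $\omega(t)=t^\nu$, and let the steps be non-increasing.
\begin{enumerate}[label=(\alph*)]
\item In every execution and for every server $J$,
\[
f(x^J_{0,T})-f^*\lesssim\begin{cases}E_T,&\nu<1,\\E_T\big(1+\log(1/E_T)\big),&\nu=1.\end{cases}
\]
\item For every $\rho>0$, every $T$ and every such schedule, the system of Section~\ref{Sec:Two} has an instance with $\X=[-1,3]$, $L^+\le5$ and $N_h\le1$ in which
\[
f(x^J_{0,T})-f^*\ge\frac{\rho}{4(1+\rho)}E_T\ge\frac{\rho}{4(1+\rho)}T^{-\nu/(1+\nu)}.
\]
\item Let $\alpha_k=(k+1)^{-1/(1+\nu)}$ if $\nu<1$, and $\alpha_k=(T-k)T^{-3/2}$ if $\nu=1$. Then $f(x^J_{0,T})-f^*\lesssim T^{-\nu/(1+\nu)}$ in every execution and for every $J$.
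\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{Ap:Rate}.
\end{proof}

\section{Privacy}\label{Sec:Privacy}
Signed weights were introduced in \cite{GV} to hide gradients from the servers. We prove no privacy guarantee here. Our results say how much of this masking is compatible with correct learning.

With differentiable losses, the clients may use any finite $\bar M$. With nonsmooth losses, the safe values of $\bar M/M=1+2\rho$ are exactly those with $\X_\rho=\X^*$. Clients who cannot check this condition may reduce the negative weight over time. If cycle $k$ satisfies Assumption~\ref{As:W} with a parameter $\rho_k\to0$, then Corollary~\ref{Cor:Classes}, applied to the tails of the execution, gives $f(\bar x_k)\to f^*$ for all convex losses. The decrease may be arbitrarily slow.

\section{Examples}\label{Sec:Examples}
Throughout this section the steps satisfy Eq.~\ref{Eq:Step}.

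\subsection{Absolute Losses}
Replace the squares in the numerical example of \cite{GV} by absolute values: $f_h(x)=|x-h|$ for $h=1,2,3$, on $\X=[-10,10]$. The optimum is $2$. The other kinks have $\partial f(3)=[1,3]=-\partial f(1)$, and $\partial_\rho f(3)=[1-2\rho,3+2\rho]$. So every execution converges to $2$ when $\bar M<2M$.

This threshold is exact for the given clients. Take $\Delta_k=1$ and
\[
W_{0,k}=\begin{bmatrix}3/4&3/4&3/2\\1/4&1/4&-1/2\end{bmatrix},
\]
for which $M=1$ and $\bar M=2$. If both servers are at $3$ and client~3 uses the subgradients $-1$ and $1$ for them, neither server moves.

\subsection{The Lasso}
Let $f=\varphi+\mu\|\cdot\|_1$ with $\varphi$ a convex quadratic. An interior point $x$ of $\X$ lies in $\X_\rho$ exactly when
\[
\partial_p\varphi(x)=-\mu\operatorname{sign}x[p]\ \text{ if }x[p]\ne0,\qquad|\partial_p\varphi(x)|\le\mu\bar M/M\ \text{ if }x[p]=0.
\]
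Negative weights thus leave the optimality equations on the support unchanged, but can hold a coordinate at zero when it should be nonzero. On a box or a ball, Corollary~\ref{Cor:Classes}(b) rules this out for small $\rho$.

\subsection{A Stable Trap}\label{Sec:Trap}
Failure does not require a special starting point or special subgradients. In Section~\ref{Sec:Two}, take $\X=[-1,3]$, $H(q)=cq_+$ with $c=1/(3(1+\rho))$, and $G(q)=\varepsilon q$ with $\varepsilon>0$. The optimum is $-1$, and $0\in\X_\rho$ if and only if $\varepsilon\le\rho c$. For $\varepsilon>\rho c$, every execution converges to $-1$. For $\varepsilon\le\rho c$ and non-increasing steps, Claim~\ref{Cl:Line} in Appendix~\ref{Ap:Rate} shows that $q_k>0$ for all $k$, from every $q_0\in[1,3]$ and for every choice of subgradients. Taking $\varepsilon=\rho c$ shows that the error bound in Corollary~\ref{Cor:Classes} has the right order as $\rho\to0$.

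\section{Discussion}
The Lipschitz assumption of \cite{GV} is not needed for reaching the optimal set, which is decided by the condition $\X_\rho=\X^*$. The regularity of the gradients determines instead which step sizes give a limit, and how fast the error can fall. Our bounds do not involve $\Delta_k$. They therefore also confirm the conjecture in \cite{GV} that the cycle length may vary, provided that each cycle satisfies Assumption~\ref{As:W}.

Some questions remain open. The negative results in Theorems~\ref{Th:Point} and~\ref{Th:Rate} concern non-increasing steps, the class used in \cite{GV}. For $\nu=1$ the optimal rate is determined, but our two bounds for a general schedule differ by a logarithm. In the nonsmooth case we give neither a rate nor a general numerical bound on $\rho_0$. Finally, we treat scalar weights, and not the coordinate-wise variant of \cite[Section~3.1]{GV}.

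\appendix
\section{Appendices}
\subsection{Continuous Gradients}\label{Ap:Point}
\subsubsection{Proof for Theorem~\ref{Th:Point}(a)}
\begin{proof}
Let $\psi(t)=t\omega(t)$. This function is increasing, with $\psi(ct)\le c^2\psi(t)$ for $c\ge1$ and $\psi(ct)\le c\psi(t)$ for $0\le c\le1$. By Lemma~\ref{Lem:Delta} with $j=0$, there are constants $c_1,c_2\ge1$, which may depend on $\alpha_0$, such that
\[
\delta_k\le c_1\sum_{l\le k}\beta^{k-l}\alpha_l\le c_2\max_{l\le k}\beta^{(k-l)/2}\alpha_l.
\]
Therefore $\psi(\delta_k)\le c_2^2\sum_{l\le k}\beta^{(k-l)/2}\psi(\alpha_l)$, and $\sum_k\psi(\delta_k)<\infty$.

The numbers $m_k=\max\{\alpha_k,\delta_k\}$ are bounded, so by concavity $m_k$ is at most a constant multiple of $\omega(m_k)$. The error $e_k=s_k(2R\gamma_k+w_k)$ is then at most a constant multiple of $\psi(m_k)\le\psi(\alpha_k)+\psi(\delta_k)$. Hence it is summable.

By Corollary~\ref{Cor:Classes}(a), the sequence $\bar x_k$ has a cluster point $y\in\X^*$. By Lemma~\ref{Lem:Iterate}, the sequence $\|\bar x_k-y\|^2+\sum_{l\ge k}e_l$ is non-increasing. It tends to zero along a subsequence, so $\bar x_k\to y$. Claim~\ref{Cl:Consensus} completes the proof.
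\end{proof}

\subsubsection{Proof for Theorem~\ref{Th:Point}(b)}
We build $H$ and $G$ in stages. At stage $n$, a new term of $H$ uses the negative weight to hold the state just above the height $r_n=4^{-n}$. While the state is held there, a new term of $G$ moves it across the decision set. The direction alternates with $n$.

\paragraph{Setting.}
Write $x=(p,q)$. Let $\X=[-1,1]\times[-Q,Q]$ with $Q=2+3\alpha_0$, and let $x_0=(0,2)$. The projection acts on each coordinate separately. We say that a differentiable function $F$ on $\R^2$ has \emph{size at most $\eta$} if $\|\nabla F\|\le\eta$ on $\X$ and $\|\nabla F(x)-\nabla F(x')\|\le\eta\,\omega(\|x-x'\|)$ on $\R^2$.

We construct functions $H_n(q)$ and $G_n(p,q)$ for $n\ge1$, and times $K_0<K_1<\cdots$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $H_n$ and $G_n$ are convex, non-negative and non-decreasing in $q$. They have size at most $2^{-n}/(2+\rho)$. They vanish, together with their gradients, on $\X\cap\{q\le r_n/2\}$.
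\item The execution with $H=\sum_{m\le n}H_m$ and $G=\sum_{m\le n}G_m$ satisfies $q_{K_n}>r_n$, and $(-1)^mp_{K_m}<-1/2$ for $1\le m\le n$.
\item $\alpha_{K_n}\le r_n/(8(1+\rho))$.
\end{enumerate}

Two observations apply to all these executions. First, by (i), each server moves at most $3\alpha_k$ vertically in the descent steps of cycle $k$. If $|q_k|\le2$, the vertical projections are therefore inactive. The vertical component of Eq.~\ref{Eq:Two} then holds, and it gives $|q_{k+1}-q_k|\le\alpha_k/2$. Second, for fixed $k$, the state $x_k$ depends continuously on $(\nabla H,\nabla G)$ in the uniform norm on $\X$. This follows by induction on $k$, since gradients and projections are continuous. So finitely many strict inequalities on the states survive the addition of terms of sufficiently small size.

For $n=0$ the state stays at $(0,2)$, and we choose $K_0$ to satisfy (iii). Suppose that stage $n-1$ is complete. Write $r=r_n$ and $y_k=q_k-r$. For $k\ge K_{n-1}$ we have $\alpha_k\le r/2\le1/8$. All earlier terms vanish on $\X\cap\{q\le2r\}$.

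\paragraph{The term $H_n$.}
Put
\[
H_n(q)=c\int_0^{(q-r)_+}\omega(t)\,dt.
\]
Fix $c>0$ so small that $H_n$ satisfies (i) and the inequalities (ii) of stage $n-1$ remain true.

\begin{claim}\label{Cl:Barrier}
Let $G_n$ be any function satisfying (i), possibly zero. Suppose that $k\ge K_{n-1}$ and $y_k>\alpha_k$.
\begin{enumerate}[label=(\alph*)]
\item If $y_k>2\alpha_k$, or if $\partial_qG_n(x_k)\le\rho c\,\omega(\alpha_k)$, then $y_{k+1}>\alpha_k\ge\alpha_{k+1}$.
\item If $y_k\le r$ and $\alpha_k\le r/(8(1+\rho))$, then $y_{k+1}\le r$.
\end{enumerate}
\end{claim}
\begin{proof}
If $q_k>2$, then $q_{k+1}>2-3/8>r+\alpha_k$. Otherwise $|y_{k+1}-y_k|\le\alpha_k/2$. This proves (a) when $y_k>2\alpha_k$. In the remaining case of (a), and in (b), we have $y_k\le r$. The earlier terms then do not contribute, and
\[
y_{k+1}=y_k+\frac{\alpha_k}2\Big[\rho c\,\omega(y_k)-(1+\rho)c\,\omega\big((y_k-2\alpha_k)_+\big)-\partial_qG_n(x_k)\Big].
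\]
If $\alpha_k<y_k\le2\alpha_k$, the hypothesis of (a) makes the bracket non-negative. This finishes (a).

For (b), suppose first that $y_k\ge2(1+\rho)\alpha_k$. Then $y_k-2\alpha_k\ge\rho y_k/(1+\rho)$, and the bracket is non-positive by concavity of $\omega$. Otherwise $y_{k+1}\le2(1+\rho)\alpha_k+\alpha_k/2\le r$.
\end{proof}

Consider first the execution with $G_n=0$. Since $y_{K_{n-1}}>3r$, Claim~\ref{Cl:Barrier}(a) gives $y_k>\alpha_k$ for all $k\ge K_{n-1}$. The objective is differentiable and its optimal set is $\X\cap\{q\le r\}$. Hence $y_k\to0$ by Corollary~\ref{Cor:Classes}(a). Fix $K>K_{n-1}$ with
\begin{equation}\label{Eq:K}
\alpha_K<y_K<r,\qquad\alpha_K\le\frac r{8(1+\rho)}.
\end{equation}

\paragraph{The term $G_n$.}
Let $\theta=r/4$, and let $\varepsilon>0$ satisfy $\varepsilon\alpha_0\omega(\alpha_0)\le1/4$ and $\varepsilon\le\rho c\theta/2$. Define
\[
P_K=2,\qquad P_{k+1}=P_k-\frac\varepsilon2\alpha_k\omega(\alpha_{k+1})\quad(k\ge K).
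\]
Since $\sum_k\alpha_k\omega(\alpha_{k+1})\ge\sum_k\alpha_{k+1}\omega(\alpha_{k+1})=\infty$, there is a first index $K_n$ with $P_{K_n}<1/2$. Each decrement is at most $1/8$, so $P_{K_n}>1/4$.

The nodes $\xi_k=P_k+\alpha_k/\theta$, for $K\le k\le K_n$, are positive and strictly decreasing. Let $a:\R\to\R$ interpolate linearly between $a(0)=0$ and the values $a(\xi_k)=\alpha_k$, and let it be constant on $(-\infty,0]$ and on $[\xi_K,\infty)$. We have $\xi_k-\xi_{k+1}\ge(\alpha_k-\alpha_{k+1})/\theta$ and $\xi_{K_n}\ge\alpha_{K_n}/\theta$. So all slopes of $a$ lie in $[0,\theta]$. Put
\[
\ell(p,q)=1+(-1)^np+\frac{q-r}\theta,\qquad G_n(x)=\varepsilon\int_0^{\ell(x)}\omega(a(t))\,dt.
\]
The function $G_n$ is convex, non-negative and non-decreasing in $q$. It vanishes on $\X\cap\{q\le r/2\}$, where $\ell\le0$. Its gradient is $\varepsilon\,\omega(a(\ell))\nabla\ell$. Here $\|\nabla\ell\|\le2/\theta$, and $a\circ\ell$ is $2$-Lipschitz and bounded by $\alpha_0$. Thus $G_n$ has size at most $(2\varepsilon/\theta)\max\{2,\omega(\alpha_0)\}$.

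The index $K$ was fixed before $\varepsilon$. We can therefore take $\varepsilon$ so small that $G_n$ satisfies (i), and that Eq.~\ref{Eq:K} and the inequalities (ii) of stage $n-1$ hold after $G_n$ is added.

\paragraph{The crossing.}
In the resulting execution let $\zeta_k=1+(-1)^np_k\in[0,2]$. We prove by induction that
\begin{equation}\label{Eq:Induction}
\alpha_k<y_k\le r\quad\text{and}\quad\zeta_k\le P_k\qquad(K\le k\le K_n).
\end{equation}
This holds at $k=K$. Assume it at some $k<K_n$, and note that $\ell(x_k)=\zeta_k+y_k/\theta$.

If $y_k\le2\alpha_k$, then $\ell(x_k)\le\xi_k+\alpha_k/\theta$, and so $a(\ell(x_k))\le2\alpha_k$. In that case
\[
\partial_qG_n(x_k)\le\frac{2\varepsilon}\theta\omega(\alpha_k)\le\rho c\,\omega(\alpha_k).
\]
Thus both parts of Claim~\ref{Cl:Barrier} apply, whether or not $y_k\le2\alpha_k$. They give $\alpha_{k+1}<y_{k+1}\le r$.

Only server~2 moves horizontally, and the earlier terms vanish at $x_k$. Taking the projection into account,
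\[
\zeta_{k+1}=\zeta_k-\tfrac12\min\big\{\zeta_k,\ \varepsilon\alpha_k\,\omega(a(\ell(x_k)))\big\}.
\]
If $\zeta_k\le P_{k+1}$, then $\zeta_{k+1}\le P_{k+1}$. Otherwise $\ell(x_k)\ge\xi_{k+1}$, so $a(\ell(x_k))\ge\alpha_{k+1}$. In this case we also have $\zeta_k>1/4\ge\varepsilon\alpha_k\omega(\alpha_{k+1})$. Hence
\[
\zeta_{k+1}\le P_k-\frac\varepsilon2\alpha_k\omega(\alpha_{k+1})=P_{k+1}.
\]
This proves Eq.~\ref{Eq:Induction}. At $k=K_n$ it gives $q_{K_n}>r$ and $(-1)^np_{K_n}<-1/2$, which completes (ii). Property (iii) follows from Eq.~\ref{Eq:K}.

\paragraph{The limit.}
Let $H=\sum_nH_n$ and $G=\sum_nG_n$. All terms and their gradients vanish at the origin, and the sizes are summable. Both series therefore converge locally uniformly on $\R^2$ together with their gradients. Their sums are convex and have size at most $1$, so Assumption~\ref{As:Omega} holds with $N_h=1$. By (ii) and continuous dependence, the execution for $H$ and $G$ satisfies $(-1)^mp_{K_m}\le-1/2$ for every $m\ge1$. It has no limit. \qed

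\subsection{H\"older Gradients}\label{Ap:Rate}
\subsubsection{Proof for Theorem~\ref{Th:Rate}(a) and (c)}
\begin{lemma}\label{Lem:Last}
Let $0\le j<T$, let $\tau\ge s_k$ for $j\le k<T$, and put $\lambda_k=\tau+\sum_{l=k}^{T-1}s_l$. Under Assumption~\ref{As:Omega},
\[
f(\bar x_T)-f^*\le\frac{R^2}{2\lambda_j}+\frac{\tau(L^+)^2}2+\sum_{k=j}^{T-1}s_k\Big(\gamma_k^2+\frac{w_k}{\lambda_k}\Big).
\]
Moreover,
\begin{equation}\label{Eq:Sums}
\sum_{k=j}^{T-1}\frac{s_k}{\lambda_k}\le\log\frac{\lambda_j}\tau,\qquad\sum_{k=j}^{T-1}\beta^{k-j}\frac{s_k}{\lambda_k}\le\frac\tau{(1-\beta)^2\lambda_j}.
\end{equation}
\end{lemma}
\begin{proof}
Define
\[
\Psi_k=\min_{y\in\X}\Big\{f(y)+\frac{\|\bar x_k-y\|^2}{2\lambda_k}\Big\}.
\]
Let $y$ be the minimizer at an index $k<T$, and let $d=\|\bar x_k-y\|$. The optimality condition at $y$ gives $f(\bar x_k)-f(y)\ge d^2/\lambda_k$. Also $2\gamma_kd\le d^2/\lambda_k+\lambda_k\gamma_k^2$. Lemma~\ref{Lem:Iterate} then yields
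\[
\|\bar x_{k+1}-y\|^2\le\frac{\lambda_{k+1}}{\lambda_k}d^2+s_k(\lambda_k\gamma_k^2+w_k).
\]
Use the same $y$ in the definition of $\Psi_{k+1}$. Since $\lambda_k\le2\lambda_{k+1}$,
\[
\Psi_{k+1}\le\Psi_k+s_k(\gamma_k^2+w_k/\lambda_k).
\]
Now sum over $k$. We have $\Psi_j\le f^*+R^2/(2\lambda_j)$. We also have $\Psi_T\ge f(\bar x_T)-\tau(L^+)^2/2$, because $f$ is $L^+$-Lipschitz on $\X$. This proves the first bound.

Eq.~\ref{Eq:Sums} follows from $s_k/\lambda_k\le\log(\lambda_k/\lambda_{k+1})$ and from $\lambda_j\le\lambda_k+(k-j)\tau\le(k-j+1)\lambda_k$.
\end{proof}

\begin{proof}[Proof of (a)]
Write $E=E_T$. If $E=1$, use $f-f^*\le L^+R$. Otherwise put $a=E^{1/\nu}\le E$, and let $j$ be the largest index with $\alpha_j\le a$ and $A_j\ge1/E$. Such an index exists by the definition of $E$. By maximality, $A_j\le1/E+a\le2/E$.

Take $\tau=Ma/S$, so that $1/E\le S\lambda_j/M\le3/E$. For $j\le k<T$, Lemma~\ref{Lem:Delta} gives
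\[
\delta_k\lesssim\beta^{k-j}+a,\qquad\gamma_k^2\lesssim\beta^{2\nu(k-j)}+E^2,\qquad w_k\lesssim\beta^{k-j}+a.
\]
Hence $\sum_{k=j}^{T-1}s_k\gamma_k^2\lesssim a+A_jE^2\lesssim E$. By Eq.~\ref{Eq:Sums},
\[
\sum_{k=j}^{T-1}\frac{s_kw_k}{\lambda_k}\lesssim aE+a\log\frac3{aE}.
\]
Since $T-j\ge A_j/a\ge1/a$, Lemma~\ref{Lem:Delta} also gives $\|x^J_{0,T}-\bar x_T\|\lesssim\beta^{1/a}+a\lesssim a$. With Lemma~\ref{Lem:Last}, we conclude that
\[
f(x^J_{0,T})-f^*\lesssim E+E^{1/\nu}\big(1+\log(1/E)\big).
\]
For $\nu<1$ the second term is $\lesssim E$.
\end{proof}

\begin{proof}[Proof of (c)]
For $\nu<1$, the choice $j=\lfloor T/2\rfloor$ gives $E_T\le2T^{-\nu/(1+\nu)}$, and (a) applies.

For $\nu=1$, take $j=0$ and $\tau=(M/S)T^{-1/2}$. Then
\[
\lambda_k\ge\frac M{2S}(T-k)^2T^{-3/2},\qquad\text{so}\qquad\frac1{\lambda_0}\lesssim T^{-1/2}\quad\text{and}\quad\frac{s_k\alpha_k}{\lambda_k}\lesssim T^{-3/2}.
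\]
For $l\le k<T$ we have $\alpha_l\le(k-l+1)\alpha_k$. Lemma~\ref{Lem:Delta} therefore gives $\gamma_k,w_k\lesssim\beta^k+\alpha_k$. As $\alpha_k\le T^{-1/2}$, it follows that $\sum_ks_k\gamma_k^2\lesssim T^{-1/2}$. By Eq.~\ref{Eq:Sums}, $\sum_ks_kw_k/\lambda_k\lesssim T^{-1}+T^{-1/2}$. Finally, $\|x^J_{0,T}-\bar x_T\|\lesssim\beta^T+T^{-1/2}\lesssim T^{-1/2}$. Lemma~\ref{Lem:Last} completes the proof.
\end{proof}

\subsubsection{Proof for Theorem~\ref{Th:Rate}(b)}
In the system of Section~\ref{Sec:Two}, take $\X=[-1,3]$ and
\[
H(q)=\frac{c\,(q_+)^{1+\nu}}{1+\nu},\qquad G(q)=\varepsilon q,\qquad c=\frac1{3(1+\rho)},\qquad0<\varepsilon\le\rho c.
\]
Then $0\le(1+\rho)H'\le1$ on $\X$, the stated bounds on $L^+$ and $N_h$ hold, and $f^*=f(-1)=-\varepsilon$. For use in Section~\ref{Sec:Trap}, the next claim also allows $\nu=0$, with $H'$ denoting any subgradient.

\begin{claim}\label{Cl:Line}
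Let $m_k=\min\{1,\alpha_k\}$. If $q_k\ge m_k$ and $\rho c\,m_k^\nu\ge\varepsilon$, then $q_{k+1}\ge m_k$. In every case,
\[
\min\{q_{k+1},0\}\ge\min\{q_k,0\}-\varepsilon\alpha_k/2.
\]
\end{claim}
\begin{proof}
Server~1 first moves to $z=\max\{-1,q_k-2\alpha_k\}$. It ends the cycle no lower than $q_k-2\alpha_k-\alpha_k(1+\rho)H'(z)$. Server~2 ends at $\min\{3,\,q_k+\alpha_k(2+\rho H'(q_k)-\varepsilon)\}$. If this equals $3$, the average is at least $1$. Therefore
\[
q_{k+1}\ge\min\Big\{1,\ q_k-\frac{\alpha_k}2\big[(1+\rho)H'(z)-\rho H'(q_k)+\varepsilon\big]\Big\}.
\]
The bracket is at most $2$, so $q_k\ge2\alpha_k$ implies $q_{k+1}\ge m_k$. If $q_k<2\alpha_k$, then $H'(z)=0$ and the bracket equals $\varepsilon-\rho H'(q_k)$. This is always at most $\varepsilon$, and it is non-positive under the hypotheses of the first statement.
\end{proof}

\begin{proof}[Proof of (b)]
Set $\varepsilon=\rho cE_T$ and $q_0=1$. Let $j$ be the first index below $T$ with $\alpha_j^\nu<E_T$, and let $j=T$ if there is none. For $k<j$ we have $m_k^\nu\ge E_T$. As $m_k$ is non-increasing, induction with Claim~\ref{Cl:Line} gives $q_j>0$.

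If $j<T$, then $E_T\le\max\{\alpha_j^\nu,1/A_j\}$ forces $A_j\le1/E_T$. The second part of Claim~\ref{Cl:Line} gives $q_T\ge-\varepsilon A_j/2\ge-1/6$. So in either case
\[
f(q_T)-f^*\ge\varepsilon(q_T+1)\ge\frac56\varepsilon\ge\frac\rho{4(1+\rho)}E_T.
\]
Finally, $A_i\le T\alpha_i$ for every $i$. Hence $\max\{\alpha_i^\nu,1/A_i\}\ge T^{-\nu/(1+\nu)}$, and so $E_T\ge T^{-\nu/(1+\nu)}$.
\end{proof}

\end{document}
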